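# Closure and attractive approximation of totally positive hierarchical models

Claude

*Autonomous unpublished manuscript*

## Abstract

For any hierarchical model on finitely many real variables with a product reference measure, the MTP₂ densities having finite nonnegative factors form a closed set in total variation. If the reference marginals have no atoms, this set is also weakly closed among densities. We then determine when it is the total variation closure of the strictly positive densities with supermodular potentials. Provided no reference marginal is a point mass, this happens exactly when no two maximal interaction sets are joined by three vertex-disjoint paths. Every pairwise model meets this condition. The known theorem for binary edge factors therefore extends to arbitrary real state spaces, and its range of validity for higher-order interactions is settled.

## 1 Statement and relation to prior work

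Let $\Delta$ be a simplicial complex on a finite nonempty set $V$, that is, a family of subsets that contains all singletons and is closed under taking subsets. Its members are *faces* and its maximal members are *facets*. Sums and products indexed by $F$ run over facets. The two-element faces form a graph $G$.

Let $\mu=\bigotimes_{i\in V}\mu_i$, where each $\mu_i$ is a Borel probability measure on $\mathbb R$. All functions are Borel. A nonnegative function $p$ is MTP₂ if

$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y).\tag{1}$$

For a density with respect to $\mu$, we require (1) for $\mu\otimes\mu$-almost every pair. On finite alphabets this is the pointwise definition. A real function $\theta$ is *supermodular* if $e^\theta$ satisfies (1) everywhere.

Let $\mathcal F_2(\Delta)$ be the set of MTP₂ probability densities that agree almost everywhere with a *$\Delta$-product*

$$\prod_F\psi_F(x_F),\qquad \psi_F\text{ finite and nonnegative}.\tag{2}$$

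The factors need not be MTP₂. Call a function *attractive* if it has the form

$$\exp\sum_F\theta_F(x_F),\qquad\theta_F\text{ bounded and supermodular},\tag{3}$$

and let $\mathcal A(\Delta)\subseteq\mathcal F_2(\Delta)$ be the set of attractive probability densities. A bar denotes closure in $L^1(\mu)$.

Two faces are *linked* if $G$ has three pairwise vertex-disjoint paths, each of which meets both faces. A path may be a single vertex. We call $\Delta$ *unlinked* if no two distinct facets are linked. By Menger's theorem, this says that any two facets can be separated by deleting at most two vertices.

**Theorem 1.**

(a) *For every $\Delta$ and $\mu$, the set $\mathcal F_2(\Delta)$ is closed in $L^1(\mu)$.*

(b) *Suppose no $\mu_i$ has an atom. If $p_n\in\mathcal F_2(\Delta)$, $p$ is a probability density, and $p_n\mu\to p\mu$ weakly, then $p\in\mathcal F_2(\Delta)$.*

(c) *Suppose no $\mu_i$ is a point mass. Then $\mathcal F_2(\Delta)=\overline{\mathcal A(\Delta)}$ if and only if $\Delta$ is unlinked.*

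Members of $\mathcal F_2(\Delta)$ may be discontinuous or unbounded, and they may have zeros. Lebesgue and counting reference measures are covered, since passing to equivalent probability measures changes only unary factors.

The starting point is the preprint [1]. It proves $\mathcal F_2(\Delta)=\overline{\mathcal A(\Delta)}$ for binary variables and facets of size at most two, answering a conjecture of Lauritzen [2]. Such facets cannot meet three disjoint paths, so that theorem is a special case of (c). Its closure proof uses network flows and is specific to pair interactions on a finite space.

On finite spaces, Geiger, Meek and Sturmfels [3] reduce factorization of a limit to a condition on its support. Kahle and Sullivant [4, Proposition 4.1, Lemma 5.4 and Theorem 5.5] verify that condition for binary clique models with natural lattice support. Lemma 2 below adapts their argument, together with the treatment of tied coordinates in [1] and the standard threshold encoding of ordered labels [5]. Extended binary MTP₂ families are studied in [6]. Fallat et al. [7, Theorem 7.5] show that a strictly positive pairwise product is MTP₂ exactly when its factors are. Minimizing second differences term by term, as in Lemma 3, is familiar for cubic functions on the full Boolean cube [8].

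On general spaces, conditional independence survives total variation limits but need not survive weak limits [9]. Total positivity itself is weakly closed [10]. Siburg and Strothmann [11] use stochastic monotonicity to obtain convergence of the conditional laws of bivariate copulas. Lemma 8 uses the stronger MTP₂ property to obtain convergence of densities. Lemma 6 is a tool from the theory of closed sum spaces [12, 13]. We prove the form we need and claim no novelty for it. The contribution is Theorem 1, which to our knowledge is new beyond the cases just described.

We use two standard facts from Karlin and Rinott [14, Proposition 3.2 and Theorem 2.2].

- **Marginalization.** Summing out variables of an MTP₂ function on a finite product of chains gives an MTP₂ function.
- **The Holley–Preston inequality.** Let $a,b$ be probability densities for a product measure, with $a(z\wedge z')b(z\vee z')\ge a(z)b(z')$ everywhere. Then $\int_Ua\le\int_Ub$ for every Borel upper set $U$.

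## 2 Lattice supports on a finite grid

Let $\Omega=\prod_i\Omega_i$, with each $\Omega_i\subset\mathbb R$ finite. Let $p$ be a nonzero MTP₂ function on $\Omega$ that is a pointwise limit of $\Delta$-products. Its support $S$ is a sublattice. Write $S_i$ and $S_F$ for the projections of $S$.

For $a\in S_i\setminus\{\min S_i\}$, consider the threshold function $\mathbf 1[x_i\ge a]$ on $S$. Index the distinct functions obtained in this way as $\chi_K$, $K\in P$. Let $V(K)$ be the set of coordinates at which $\chi_K$ arises. Order $P$ by declaring $K\le L$ when $\chi_K\ge\chi_L$. Thresholds at one coordinate are comparable, so

$$V(K)\cap V(L)=\varnothing\quad\text{if $K$ and $L$ are incomparable}.\tag{4}$$

The map $x\mapsto\{K:\chi_K(x)=1\}$ is an injective lattice homomorphism from $S$ to the down-sets of $P$. It sends $\min S$ to $\varnothing$, and the least point with $\chi_K=1$ to ${\downarrow}K=\{M:M\le K\}$. Taking joins shows that it is onto. This is Birkhoff's representation, and we identify points of $S$ with down-sets. Adding $K$ to a down-set changes exactly the coordinates in $V(K)$.

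**Lemma 2.** *Each $V(K)$ is connected in $G$. If $L$ covers $K$, then $V(K)\cup V(L)$ is connected. Moreover,*

$$S=\{x\in\Omega:\ x_F\in S_F\text{ for every facet }F\}.\tag{5}$$

*Proof.* Take $x,y\in S$ and a component $A$ of the subgraph induced by $\{i:x_i\ne y_i\}$. Exchange the $A$-coordinates of $x$ and $y$ to get $x'$ and $y'$. Each facet $F$ is a clique, so $\{x'_F,y'_F\}=\{x_F,y_F\}$. Hence $p(x')p(y')=p(x)p(y)$ holds for $\Delta$-products and for their limits. In particular $x',y'\in S$.

The points ${\downarrow}K\setminus\{K\}$ and ${\downarrow}K$ differ exactly on $V(K)$. If this set were disconnected, an exchange would give a down-set strictly between them, which is impossible.

If $L$ covers $K$, then ${\downarrow}L\setminus\{K,L\}$ is a down-set. It differs from ${\downarrow}L$ exactly on $V(K)\cup V(L)$. If this union were disconnected, its components would be $V(K)$ and $V(L)$. An exchange would then give a point of $S$ with $\chi_L=1$ and $\chi_K=0$, contradicting $K\le L$.

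Now let $x$ belong to the right side of (5). For equal or adjacent $i,j$, some point of $S$ agrees with $x$ at both. For $i\in V(K)$, evaluate at $x_i$ the threshold representing $\chi_K$. Since $V(K)$ is connected, the result $\eta_K$ does not depend on $i$. If $L$ covers $K$, there are equal or adjacent $i\in V(K)$ and $j\in V(L)$, so $\eta_L\le\eta_K$. Thus $\eta$ is the indicator of a down-set. The corresponding point of $S$ has the same threshold values as $x$, and therefore equals $x$. The other inclusion is trivial. ∎

## 3 Attractive factors for unlinked complexes

For incomparable $K,L\in P$ and a function $g$ on $S$, put

$$\partial_{KL}g(I)=g(I\cup\{K,L\})-g(I\cup\{K\})-g(I\cup\{L\})+g(I).$$

This is defined when $K,L\notin I$ and all four sets are down-sets.

A function $g$ is supermodular on $S$ exactly when all these differences are nonnegative. Indeed, for down-sets $I,I'$, list $I\setminus I'$ and $I'\setminus I$ in orders compatible with $P$. Adding their elements one at a time to $I\cap I'$ writes $g(I\cup I')+g(I\cap I')-g(I)-g(I')$ as a double telescoping sum of such differences.

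**Lemma 3.** *Let $\Omega$ be a finite grid.*

(i) *If $\Delta$ is unlinked, every nonzero MTP₂ $\Delta$-product on $\Omega$ has a representation (2) with all factors MTP₂.*

(ii) *For any $\Delta$, a nonzero $\Delta$-product with MTP₂ factors is a pointwise limit of attractive functions.*

*Proof.* (i) On the support $S$, write $f=\log p=\sum_Ff_F$ with $f_F=\log\psi_F$. Set $P_F=\{K:V(K)\cap F\ne\varnothing\}$. Then $f_F(I)$ depends only on $I\cap P_F$.

Fix incomparable $K,L$, and let $Q$ be the set of elements incomparable to both. The domain of $\partial_{KL}$ consists of the sets

$$I=\big(({\downarrow}K\cup{\downarrow}L)\setminus\{K,L\}\big)\cup J,\qquad J\text{ a down-set of }Q.$$

Call a facet $F$ *relevant* if $K,L\in P_F$. For other facets, $\partial_{KL}f_F=0$. For a relevant facet, $\partial_{KL}f_F$ depends only on $J\cap P_F$.

We claim that a component $C$ of the comparability graph of $Q$ meets $P_F$ for at most one relevant $F$. Any element lying between two elements of $Q$ is in $Q$, so $C$ is connected by cover relations of $P$. By Lemma 2 and (4), the three sets

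$$V(K),\qquad V(L),\qquad\bigcup_{M\in C}V(M)$$

are connected and pairwise disjoint. If $C$ met $P_F$ and $P_{F'}$ for distinct relevant facets, each of the three sets would meet both $F$ and $F'$. These facets would then be linked. This proves the claim.

A down-set of $Q$ can be chosen independently in each component. By the claim, a single $J$ therefore attains all the minima $m_F=\min\partial_{KL}f_F$. Consequently

$$\sum_{F\text{ relevant}}m_F=\min\partial_{KL}f\ge0.$$

If there are relevant facets, let $\bar m\ge0$ be the average of their $m_F$, and add $(\bar m-m_F)\chi_K\chi_L$ to each relevant $f_F$. The added term depends only on $x_F$, and the total $f$ is unchanged. Now $\partial_{KL}f_F\ge0$ for every facet. The second differences of $\chi_K\chi_L$ in all other pairs vanish, so we can treat every incomparable pair in turn.

Each resulting $f_F$ is supermodular on $S$, hence on its projection $S_F$. Since $S_F$ is a sublattice, extending $e^{f_F}$ by zero gives an MTP₂ factor. By (5), the product of these factors equals $p$ on all of $\Omega$.

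(ii) For a nonzero MTP₂ factor $\psi$ and $0<\varepsilon<1$, set

$$\psi^\varepsilon(x_F)=\sum_{z_F}\psi(z_F)\prod_{i\in F}\varepsilon^{|x_i-z_i|}.$$

The summand is MTP₂ in $(x_F,z_F)$, because $-|s-t|$ is supermodular. By marginalization, $\psi^\varepsilon$ is MTP₂. It is strictly positive and tends to $\psi$ as $\varepsilon\to0$. ∎

## 4 Approximation on general state spaces

Partition $\mathbb R$ into finitely many intervals by cutting at the multiples of $2^{-N}$ in $[-N,N]$. We call these intervals, and their products, *cells* of level $N$. For a density $p$, let $p^{(N)}$ be its $\mu$-average over each product cell of positive measure. If $U$ and $U'$ both have law $\mu$ and almost surely lie in the same cell, then

$$\mathbb E|p(U)-p(U')|\le2\|p-p^{(N)}\|_1.\tag{6}$$

The right side tends to zero by martingale convergence.

A *random grid* is the product of finite samples, one for each coordinate. All sample points are independent, and those in coordinate $i$ have laws absolutely continuous with respect to $\mu_i$. A statement valid $\mu$-almost everywhere then holds almost surely at every grid point. Inequality (1) needs a separate argument, because two grid points can share coordinates.

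A *hybrid* of two points is obtained by taking each coordinate from one of them.

**Lemma 4.** *An MTP₂ density almost surely satisfies (1) at all pairs of points of a random grid.*

*Proof.* By absolute continuity, it suffices to treat $X$ and $Y=(X_A,X'_{V\setminus A})$, where $A\subseteq V$ and $X,X'$ are independent with law $\mu$. Obtain $Y^N$ from $Y$ by redrawing each coordinate $i\in A$ independently from $\mu_i$ conditioned on its cell of level $N$. The law of $(X,Y^N)$ is absolutely continuous with respect to $\mu\otimes\mu$, so this pair satisfies (1) almost surely.

Corresponding hybrids of $(X,Y^N)$ and of $(X,Y)$ have law $\mu$ and lie in the same cell. By (6), along a subsequence their $p$-values differ by amounts tending to zero almost surely, for all of the finitely many hybrids. The meet and join of $X,Y^N$ are hybrids whose counterparts are the meet and join of $X,Y$. Thus (1) passes to the limit. ∎

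**Lemma 5.** *If $\Delta$ is unlinked, then $\mathcal F_2(\Delta)\subseteq\overline{\mathcal A(\Delta)}$ for every $\mu$.*

*Proof.* Let $p\in\mathcal F_2(\Delta)$. In each coordinate $i$, draw one point from $\mu_i$ conditioned on each level-$N$ cell of positive measure. Let $\rho_i$ send each such cell to its sample point. Extend $\rho_i$ over the null cells to a nondecreasing map into the sample, and put $\rho=(\rho_i)_{i\in V}$.

If $X$ has law $\mu$ and is independent of the grid, then $\rho(X)$ also has law $\mu$. By (6), $\mathbb E\|p\circ\rho-p\|_1\to0$. Given $0<\varepsilon<1$, Lemma 4 lets us fix a grid on which $p$ is an MTP₂ $\Delta$-product and for which $\|p\circ\rho-p\|_1<\varepsilon$. In particular, $p$ is not identically zero on this grid.

Lemma 3 gives attractive functions on the grid converging to $p$ there. Composition with $\rho$ preserves boundedness and supermodularity. We obtain attractive functions on $\mathbb R^V$ converging uniformly to $p\circ\rho$. Normalize them and let $\varepsilon\to0$. ∎

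## 5 Finite factors for total variation limits

In this section $\Delta$ is arbitrary. A *$\Delta$-sum* is a function $\sum_Fu_F(x_F)$ with finite real terms.

**Lemma 6.** *Suppose $\Delta$-sums $f_n$ converge to a finite function $f$ at every point of a Borel set $S$. Then $f$ agrees with a $\Delta$-sum $\mu$-almost everywhere on $S$.*

*Proof.* We first record a fact about a Borel set $D\subseteq\mathbb R^A$. For almost every $x\in D$, the set of $x'$ such that all hybrids of $x,x'$ lie in $D$ has positive measure. Indeed, suppose the exceptional subset $D_0$ had measure $\beta>0$. Applying Cauchy–Schwarz once in each coordinate shows that the pairs with all hybrids in $D_0$ have measure at least $\beta^{2^{|A|}}$. This contradicts Fubini's theorem.

*Reference points.* Draw $z^1,z^2,\dots$ independently from $\mu$. For $A\subseteq V$ and $k\in\mathbb N^V$, let $x[A,k]$ have coordinates $x_i$ for $i\in A$ and $z_i^{k_i}$ for $i\notin A$. With $A$ understood, let $k^m$ be $k$ with its entries on $A$ replaced by $m$. We can fix the $z^m$ so that the following holds for almost every $x$.

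> (∗) For every $A$ and every finite $\Lambda\subset\mathbb N^V$ with $x[A,k]\in S$ for all $k\in\Lambda$, there is an $m$ such that $x[B,k^m]\in S$ for all $B\subseteq A$ and $k\in\Lambda$.

To see this, fix $A$ and $\Lambda$ and condition on the $z^j$ whose labels occur in $\Lambda$. Apply the preceding fact to $D=\{x_A:x[A,k]\in S\text{ for all }k\in\Lambda\}$. For almost every $x_A\in D$, the unused $z^m$ give infinitely many independent trials with the same positive chance of success. There are countably many pairs $(A,\Lambda)$, so Fubini's theorem gives (∗).

*The induction.* By induction on $|A|$ we construct finite Borel functions $u_{F,A,k}(x_A)$, for facets $F\supseteq A$, that depend on $k$ only through $k_{F\setminus A}$. They will satisfy, for almost every $x$,

$$f(x[A,k])=\sum_Fu_{F,A\cap F,k}(x_{A\cap F})\quad\text{whenever }x[A,k]\in S.\tag{7}$$

The case $A=V$ is the lemma.

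At stage $A$, the terms with $F\not\supseteq A$ are already defined. For fixed $x$, equation (7) is a countable linear system

$$\sum_{F\supseteq A}u_{F,A,k}(x_A)=r_k,\qquad r_k=f(x[A,k])-\sum_{F\not\supseteq A}u_{F,A\cap F,k}(x_{A\cap F}).\tag{8}$$

If $A$ is not a face, there are no unknowns and the system says $r_k=0$.

We show that every finite subsystem is solvable for almost every $x$. Let $\Lambda$ index such a subsystem, and let $M\subseteq\mathbb R^\Lambda$ be the subspace of vectors of the form $k\mapsto\sum_{F\supseteq A}w_F(k_{F\setminus A})$. We must show that $r\in M$. Choose $m$ by (∗), and set

$$\delta_k=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(x[B,k^m]).$$

With $f_n$ in place of $f$, the terms from a facet $F\not\supseteq A$ cancel in pairs, by toggling a fixed element of $A\setminus F$ in $B$. What remains lies in $M$. Since $M$ is closed, $\delta\in M$.

Now substitute (7) into $\delta_k$ for each proper subset $B$ of $A$. The facets containing $A$ contribute a vector in $M$. For $F\not\supseteq A$, the same pairing shows that the proper subsets together contribute $-u_{F,A\cap F,k}(x_{A\cap F})$. Hence $\delta-r\in M$, and so $r\in M$.

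*A Borel solution.* The left sides of (8) are given by fixed coefficient vectors $v_k$ in the space of finitely supported sequences indexed by the unknowns. Run through those $v_k$ with $x[A,k]\in S$ in a fixed order, and then through the unit vectors. Keep each vector that is not in the span of its predecessors. This produces a basis.

Define a linear functional to be $r_k$ on each kept $v_k$ and zero on each kept unit vector. Since finite subsystems are solvable, it equals $r_k$ on every $v_k$ occurring in (8). Its values on the unit vectors thus solve (8). Whether a given vector is kept is a Borel condition on $x_A$, and a unit vector has only countably many possible expansions in such bases. The solution is therefore Borel in $x_A$, which completes the induction. ∎

**Lemma 7.** *If $p_n\in\mathcal F_2(\Delta)$ and $p_n\to p$ in $L^1(\mu)$, then $p\in\mathcal F_2(\Delta)$.*

*Proof.* Pass to a subsequence converging almost everywhere. For almost every pair, all its hybrids are points of convergence. So $p$ is MTP₂.

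Put $S=\{p>0\}$. Let $T_F$ be the set of $x_F$ over which the section of $S$ has positive measure, and let $T=\{x:x_F\in T_F\text{ for all }F\}$. By Fubini's theorem, $S\setminus T$ is null.

For the converse, draw $X^0,X^1,\dots$ independently from $\mu$. By Lemma 4, almost surely $p$ is an MTP₂ limit of $\Delta$-products on the grid generated by $X^0,\dots,X^m$, for every $m$. On the event $X^0\in T$, almost surely each facet $F$ has an index $j$ with $(X^0_F,X^j_{V\setminus F})\in S$. Applying (5) on a large enough grid gives $X^0\in S$. So $T\setminus S$ is null.

Write $p_n=\prod_F\psi_{n,F}$. Let $f_n$ be the $\Delta$-sum whose terms equal $\log\psi_{n,F}$ where $\psi_{n,F}>0$, and zero elsewhere. Outside a null subset of $S$, we have $f_n\to\log p$ on $S$. Lemma 6 gives $\log p=\sum_Fu_F$ almost everywhere on $S$. Therefore $p=\prod_F\mathbf 1_{T_F}e^{u_F}$ almost everywhere. ∎

This proves Theorem 1(a). Together with Lemma 5, it also proves the sufficiency in (c).

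## 6 Weak limits

**Lemma 8.** *Let $c_n$ be MTP₂ Lebesgue densities on $(0,1)^d$ with uniform one-dimensional marginals. If their laws converge weakly to a law with density $c$, then $\|c_n-c\|_1\to0$.*

*Proof.* We may assume $d\ge2$. Divide $(0,1)$ into equal intervals $I_1,\dots,I_N$, and let $\Pi_i$ average over these intervals in coordinate $i$. Fix $i$ and write points as $(s,z)$, with $s$ the $i$th coordinate.

Lemma 5, for the complex with a single facet, gives bounded positive densities $q_n$ satisfying (1) everywhere, with $\|q_n-c_n\|_1\to0$. Let $\kappa_n(s,z)$ be the conditional density of $z$ given $s$ under $q_n$. It satisfies (1) everywhere. The $i$th marginal of $q_n$ tends to $1$ in $L^1$, so $\|\kappa_n-c_n\|_1\to0$.

For $s<t$, the ratio $\kappa_n(t,z)/\kappa_n(s,z)$ is nondecreasing in $z$. The set where it exceeds $1$ is thus an upper set. Also, $\int_U\kappa_n(s,z)\,dz$ is nondecreasing in $s$ for each Borel upper set $U$, by the Holley–Preston inequality. For $s,t\in I_j$ with $1<j<N$, it follows that

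$$\|\kappa_n(t,\cdot)-\kappa_n(s,\cdot)\|_1\le2N\sup_U\Big(\int_{I_{j+1}\times U}\kappa_n-\int_{I_{j-1}\times U}\kappa_n\Big).\tag{9}$$

Next, $\int_{I_j\times U}\kappa_n\to\int_{I_j\times U}c$ uniformly over upper sets $U$. To check this, divide $(0,1)^{d-1}$ into cubes of side $1/m$. Each line of cubes in direction $(1,\dots,1)$ has at most one cube meeting both $U$ and its complement. So $U$ lies between two unions of cubes whose difference has volume at most $d/m$. Weak convergence applies to the finitely many such unions, and the $c$-mass over the difference is uniformly small for large $m$.

Average (9) over $s,t$ and sum over $j$, bounding the left side by $2$ on the two end intervals. With $c$ extended by zero and $e_i$ the $i$th unit vector, we get

$$\limsup_n\|c_n-\Pi_ic_n\|_1\le\frac4N+2\|c(\cdot+2e_i/N)-c\|_1=:\varepsilon_i(N).$$

By continuity of translation in $L^1$, $\varepsilon_i(N)\to0$.

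Put $\Pi=\Pi_1\cdots\Pi_d$. Each $\Pi_i$ is an $L^1$ contraction, so $\|c_n-\Pi c_n\|_1\le\sum_i\|c_n-\Pi_ic_n\|_1$. Weak convergence gives $\Pi c_n\to\Pi c$. Hence

$$\limsup_n\|c_n-c\|_1\le\sum_i\varepsilon_i(N)+\|\Pi c-c\|_1,$$

and the right side tends to zero as $N\to\infty$. ∎

*Proof of Theorem 1(b).* Let $p_{n,i}$ and $H_{n,i}$ be the marginal densities and distribution functions of $p_n\mu$, and define $p_i$ and $H_i$ likewise for $p\mu$. The distribution functions are continuous, so $H_{n,i}\to H_i$ uniformly. The image of $p_n\mu$ under $H_n=(H_{n,i})_i$ has uniform marginals and Lebesgue density

$$c_n(u)=\frac{p_n(H_n^{-1}u)}{\prod_ip_{n,i}(H_{n,i}^{-1}u_i)},$$

where the inverses are quantile functions. These functions are increasing, and $H_n^{-1}$ carries Lebesgue measure to a measure absolutely continuous with respect to $\mu$. So $c_n$ is MTP₂ and is almost everywhere a $\Delta$-product.

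The laws with densities $c_n$ converge weakly to the law whose density $c$ is built in the same way from $p$. By Lemmas 8 and 7, $c$ belongs to $\mathcal F_2(\Delta)$ for Lebesgue measure.

Finally, $p(x)=c(H(x))\prod_ip_i(x_i)$ almost everywhere. On the product set where all $p_i$ are positive, $\mu$ is equivalent to $\bigotimes_i p_i\mu_i$, which the nondecreasing map $H$ carries to Lebesgue measure. Off that set, $p=0$ almost everywhere. Thus both (1) and (2) transfer from $c$ to $p$. ∎

## 7 Obstructions for linked facets

Call $\Delta$ *approximable* if every nonzero MTP₂ $\Delta$-product on $\{0,1\}^V$ is a pointwise limit of attractive functions. Two operations preserve this property.

- *Restriction to $W\subseteq V$.* Regard a function of $x_W$ as a function of $x$, approximate it, and set the other coordinates to zero.
- *Contraction of an edge $uv$.* This replaces $\Delta$ by its image $\Delta/uv$ under the map identifying $u$ with $v$. Place a function for $\Delta/uv$ on the sublattice $\{x_u=x_v\}$, using the edge factor $\mathbf 1[x_u=x_v]$. Approximate it, and restrict the approximants to that sublattice.

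On the cube, $\partial_{ij}$ and $\partial_{ijk}$ denote mixed differences in the indicated coordinates.

**Lemma 9.** *An approximable complex contains neither of the following configurations.*

(I) *A non-face $W=\{a,b\}\sqcup R$ such that $W\setminus\{w\}$ is a face for every $w\in R$, and $R$ contains an edge $uv$.*

(II) *Faces $\{a,b,c,u\}$ and $\{a,b,c,v\}$ on five distinct vertices, with $u$ and $v$ nonadjacent.*

*Proof.* In each case, restrict to the listed vertices.

(I) All pairs in $W$ are edges. Put

$$h=(x_v-x_u)\prod_{w\in R\setminus\{u,v\}}x_w,\qquad f=x_ax_bh+\sum_{\{i,j\}\ne\{a,b\}}x_ix_j,$$

where the sum is over two-element subsets of $W$. The two monomials of $x_ax_bh$ are supported on faces, so $p=\mathbf 1[x_u\le x_v]e^f$ is a $\Delta$-product. On its support, $\partial_{ab}f=h\ge0$. For any other pair, $\partial_{ij}(x_ax_bh)\ge-1$, so $\partial_{ij}f\ge0$. By the criterion in Section 3, $p$ is MTP₂.

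Let $\xi\in\{0,1\}^R$ have $\xi_u=0$ and all other entries $1$. Let $\xi^w$ be $\xi$ with entry $w$ flipped. All these points satisfy $x_u\le x_v$, and $h(\xi)=1$ while $h(\xi^w)=0$.

Every facet containing $a$ and $b$ omits some $w\in R$. For that $w$, any potential on the facet has the same $\partial_{ab}$ at $\xi$ and $\xi^w$. Hence every sum $g$ of supermodular potentials satisfies

$$\partial_{ab}g(\xi)\le\sum_{w\in R}\partial_{ab}g(\xi^w).$$

If attractive functions converged to $p$, this would give $1\le0$.

(II) The restricted complex has exactly the two listed facets. Put

$$f=x_ax_bx_c(1-x_u-x_v)+x_cx_u(x_a+x_b)+x_v(x_ax_b+x_c).$$

This is a $\Delta$-sum, so $\partial_{uv}f=0$. Up to interchanging $a$ and $b$, its other second differences are

$$\begin{aligned}
\partial_{ab}f&=x_c(1-x_u)+x_v(1-x_c),&\partial_{ac}f&=x_b(1-x_v)+x_u(1-x_b),\\
\partial_{au}f&=x_c(1-x_b),&\partial_{av}f&=x_b(1-x_c),\\
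\partial_{cu}f&=x_a+x_b-x_ax_b,&\partial_{cv}f&=1-x_ax_b.
\end{aligned}$$

All are nonnegative, so $e^f$ is MTP₂.

Suppose $\alpha_n+\beta_n\to f$, where $\alpha_n(x_a,x_b,x_c,x_u)$ and $\beta_n(x_a,x_b,x_c,x_v)$ are supermodular. At $(x_u,x_v)=(0,1)$ we have $\partial_{ac}f\equiv0$. This forces $\partial_{ac}\alpha_n\to0$ at $x_u=0$, for both values of $x_b$. At $(x_u,x_v)=(1,0)$ we have $\partial_{ab}f\equiv0$. This forces $\partial_{ab}\beta_n\to0$ at $x_v=0$, for both values of $x_c$. Therefore $\partial_{abc}(\alpha_n+\beta_n)\to0$ at $(x_u,x_v)=(0,0)$. But $\partial_{abc}f=1$ there. ∎

**Lemma 10.** *Every approximable complex is unlinked.*

*Proof.* We first show that distinct facets $F,F'$ of an approximable complex share at most two vertices. Suppose they share a three-element set $T=\{a,b,c\}$. Choose a minimal $R\subseteq(F\cup F')\setminus T$ such that $T\cup R$ is not a face. Then $|R|\ge2$, and there are three cases.

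- If $\{a,b\}\cup R$ is a face, we have (I) with $R\cup\{c\}$ in place of $R$.
- If it is not a face and $R$ contains an edge, we have (I) with $R$ itself.
- Otherwise $R$ contains no edge. Its proper subsets are faces, so $|R|=2$ and we have (II).

Each case contradicts Lemma 9.

Now take an approximable complex with distinct linked facets $F,F'$ and as few vertices as possible. Since $|F\cap F'|\le2$, one of the three linking paths contains an edge $uv$. Let $\pi$ identify $u$ with $v$. The complex $\Delta/uv$ is approximable, hence unlinked by minimality. Its faces $\pi F$ and $\pi F'$ are still linked, so they lie in a common facet. Thus $\pi F\cup\pi F'\subseteq\pi H$ for some facet $H$ of $\Delta$.

We may assume $F\ne H$. Then $F\setminus H$ is a nonempty subset of $\{u,v\}$, and $H$ meets $\{u,v\}$. After relabelling, $F\setminus H=\{u\}$ and $v\in H$. The other two paths meet $F$ in distinct vertices $a,b\notin\{u,v\}$, and these lie in $H$. By the first step, $F\cap H=\{a,b\}$, so $F=\{a,b,u\}$.

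Now $\{a,b,u\}$, $\{a,b,v\}$ and $\{u,v\}$ are faces. The set $\{a,b,u,v\}$ is not, because it strictly contains the facet $F$. This is configuration (I), a contradiction. ∎

*Proof of necessity in Theorem 1(c).* Assume $\mathcal F_2(\Delta)=\overline{\mathcal A(\Delta)}$. Choose $\tau_i$ with $0<\mu_i((\tau_i,\infty))<1$. Let $w$ be a nonzero MTP₂ $\Delta$-product on $\{0,1\}^V$. A positive multiple of $x\mapsto w((\mathbf 1[x_i>\tau_i])_i)$ belongs to $\mathcal F_2(\Delta)$, so it is an almost everywhere limit of attractive densities.

In each coordinate, draw one point from $\mu_i$ conditioned on $(-\infty,\tau_i]$ and one from $\mu_i$ conditioned on $(\tau_i,\infty)$. Almost surely, convergence holds on the whole resulting binary grid. Restricting and rescaling exhibits $w$ as a limit of attractive functions. So $\Delta$ is approximable, and Lemma 10 shows that it is unlinked. This completes the proof of Theorem 1. ∎

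## 8 Clique factors, finite alphabets and atoms

**Corollary 11.** *For every finite graph $G$ and every $\mu$, the MTP₂ densities that factor over the cliques of $G$ form a closed set in $L^1(\mu)$. This set is the closure of the attractive densities if $G$ has no triangle or has no $K_4$ minor. If no $\mu_i$ is a point mass, it is strictly larger than that closure for the triangular prism and for $K_5$ minus an edge.*

*Proof.* Apply Theorem 1 and Lemma 5 to the clique complex. Linked cliques have at least three vertices each. In a graph without a $K_4$ minor, two distinct linked maximal cliques would be triangles. Contracting two linking paths to points and a nontrivial third path to an edge would produce $K_4$. On the other hand, the two triangles of the prism are linked, as are the two maximal cliques of $K_5$ minus an edge. ∎

**Corollary 12.** *On finite alphabets with at least two letters each, every member of $\mathcal F_2(\Delta)$ has a representation (2) with MTP₂ factors if and only if $\Delta$ is unlinked.*

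*Proof.* Sufficiency is Lemma 3(i). Necessity follows from Lemma 3(ii) and Theorem 1(a),(c). ∎

The hypothesis on atoms in Theorem 1(b) cannot be dropped. Take the path with edges $12$ and $23$. Let $\mu_1$ and $\mu_3$ be uniform on $\{0,1\}$, and let $\mu_2$ be the equal mixture of $\delta_0$ and the uniform law on $(0,1)$. Let $X_1=X_3$ be a fair bit and $X_2=X_1U/n$, with $U$ independent and uniform on $(0,1)$. This law has edge factors, and it is MTP₂ because it is carried by a chain. Its weak limit has $X_2=0$ and $X_1=X_3$. That limit has a density with respect to $\mu$, but it does not factor over the path.

**Disclosure.** This paper was written by an AI system and has not been refereed. No proof depends on machine computation.
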